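# Polylogarithmic-Time Approximations for Continuous Linear Programs with Constant Matrices in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The error bounds available for non-separated continuous linear programs decay at best algebraically with the size of the approximation. We show that a size polynomial in $\log(1/\epsilon)$ suffices for accuracy $\epsilon$ if the constraint matrices are constant and the cost rate and right hand side are polynomials. Under the Slater-type conditions of Bampou and Kuhn, an adaptive choice of breakpoints yields feasible primal and dual piecewise polynomial policies with optimality gap at most $\epsilon$. For each instance, the number of pieces, the degree and, for rational data, the number of bit operations are $O(\log^\gamma(1/\epsilon))$, where $\gamma$ depends only on the dimensions and the degree of the data. Nothing is assumed about uniqueness, nondegeneracy or the switching structure of the optimal policies. In fixed dimension and degree, the optimal value can be approximated in polynomial time even if the matrices belong to the input, given a bound on an optimal primal-dual pair in binary and a bound on the natural frequencies in unary. The polylogarithmic bound fails for time-dependent matrices.

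**Key words.** Continuous linear programming, piecewise polynomial decision rules, adaptive refinement, computational complexity

## 1 Introduction

This paper is concerned with the effort needed to solve

$$\begin{array}{lll}\text{CLP:}&\text{minimize}&\displaystyle\int_0^1c(t)^\top x(t)\,\mathrm dt\\&\text{subject to}&\displaystyle Gx(t)+\int_0^tHx(r)\,\mathrm dr\ge b(t),\quad x(t)\ge0\quad\text{a.e.}\end{array}$$

to high accuracy. Here $G,H\in\mathbb R^{m\times n}$, the functions $b$ and $c$ are polynomials, and the policy $x$ is bounded and measurable. The model goes back to Bellman [5].

Much is known when integral and pointwise constraints are separated. Pullan [16] proved that separated problems with piecewise analytic data and bounded feasible set have piecewise analytic solutions. Weiss [18] and Shindin and Weiss [17] gave finite simplex-type methods for classes of such problems with constant and linear data. For fluid networks, Fleischer and Sethuraman [7] attain cost $(1+\epsilon)\mathrm{OPT}+\delta$ in time polynomial in the network size, $1/\epsilon$ and $\log(1/\delta)$.

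Non-separated problems are usually discretized, with error bounds that are algebraic in the step size; see e.g. [19]. Bampou and Kuhn [3] showed that the best piecewise polynomial policies for CLP and its dual solve semidefinite programs, and that the two resulting bounds converge. Ahmadi and El Khadir [1] extended the polynomial scheme to semidefinite constraints. Neither convergence theorem has a rate. Remark 5.2 of [3] suggests choosing breakpoints and degrees adaptively. Some form of adaptation is needed for fast convergence.

**Example 1.1.** *Minimize $\int_0^1(1-2t^2)x(t)\,\mathrm dt$ subject to $0\le x\le1$. The solution jumps at $t_*=1/\sqrt2$, which has distance at least $1/(4k^2)$ from all multiples of $1/k$. By Markov's inequality, a feasible policy with $k$ equal pieces of degree $\theta\ge1$ stays within $1/4$ of $x(t_*)$ for $|t-t_*|<(2k\theta)^{-2}$. Its error is therefore at least of order $(k\theta)^{-4}$.*

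In this example one well-placed breakpoint removes the error. In general, however, optimal controls of linear systems can switch infinitely often [20], and CLP may have many solutions, some of them very irregular. Exponential convergence of adaptive piecewise polynomials is classical for functions with isolated singularities of known type [10]. Fast convergence in optimal control has been proved under smoothness and coercivity hypotheses [11]. CLP offers none of these properties.

The main contributions are as follows.

- Under the hypotheses of the convergence theorem in [3], we prove that $\log^\gamma(1/\epsilon)$ pieces of degree $\log^\gamma(1/\epsilon)$ reduce the optimality gap to $\epsilon$. To our knowledge, no faster than algebraic bound has been published for this class.
- We give a refinement rule that finds the breakpoints and the policies in polylogarithmic time for rational data. It also approximates the optimal value in polynomial time in fixed dimension and degree, given the bounds of Definition 2.3.
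- We prove that any bounded near-optimal primal-dual pair has only polylogarithmically many significant switches (Theorem 4.1). This takes the place of a regularity theory.

The exponent $\gamma$ from our proof is very large, at least exponential in $n+m$. The results concern complexity, and we make no claim about practical speed.

Several ingredients have known origins. Mollifying a policy and mixing it with a strictly feasible one is the method of [3]. Coordinatewise maxima over near-optimal solutions, and their duality, underlie the max central path of Allamigeon et al. [2]. We use bases of maximal volume as in Knuth [12], and we join trajectories by cutting off potentials as in behavioral systems theory [14]. The proof of Theorem 4.1 is related in spirit to compensated compactness [13] and to Thom's lemma [4]. Adaptive breakpoints for separated problems go back to Pullan [15].

Section 2 states the results and introduces a penalized problem. Section 3 prepares the tools, Section 4 counts the switches, and Section 5 constructs piecewise polynomial policies. Section 6 analyzes the algorithm, and Section 7 shows that two of the hypotheses cannot be dropped.

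**Notation** We write $e$ for the vector of ones, $D$ for the distributional time derivative, $|I|$ for the length of an interval and $Y[I]=\int_IY(t)\,\mathrm dt$. For $p\ge1$, $pI$ is the concentric interval of length $p|I|$, intersected with $[0,1]$. Dyadic intervals have the form $[j2^{-l},(j+1)2^{-l}]\subseteq[0,1]$. Unless stated otherwise, the generic constant $C$ and the constants in $O(\cdot)$ and $\lesssim$ depend only on $n$, $m$ and the degree $d$ of the data.

## 2 Formal Problem Statement

The dual of CLP, again over bounded measurable policies, is

$$\begin{array}{lll}\text{CLP}^*:&\text{maximize}&\displaystyle\int_0^1b(t)^\top y(t)\,\mathrm dt\\&\text{subject to}&\displaystyle G^\top y(t)+\int_t^1H^\top y(r)\,\mathrm dr\le c(t),\quad y(t)\ge0\quad\text{a.e.}\end{array}$$

Let $\operatorname{pos}(A)$ be the cone generated by the columns of $A$. We keep the labels of [3].

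(C1') $G$ and $H$ are constant, and $b$ and $c$ are polynomials of degree at most $d$.

(C2) The cone $\operatorname{pos}(G,-I)$ contains $\operatorname{pos}(-H)$ and, for a.e. $t$, the point $b(t)$.

(C3) The cone $\operatorname{pos}(G^\top,I)$ contains $\operatorname{pos}(-H^\top)$ and, for a.e. $t$, the point $c(t)$.

Conditions (C2') and (C3') require in addition that these cones contain balls of a fixed positive radius around $b(t)$ and $c(t)$, respectively. We use two known facts.

**Theorem 2.1.** *(i) If $G,H$ are constant, $b,c$ are bounded and measurable, and (C2) and (C3) hold, then CLP and CLP$^*$ are solvable with equal optimal values* ([8]; see [3, Theorems 2.1, 3.5, 3.6]).

*(ii) If (C1')–(C3') hold, then each problem has a nonnegative polynomial policy that satisfies its remaining constraints with a uniform positive margin* [3, Proposition 4.2 and proofs of Theorems 4.4, 4.5].

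### 2.1 Main Results

Given breakpoints $0=t_0<\dots<t_k=1$, let $\mathrm{CLP}_{k,\theta}$ and $\mathrm{CLP}^*_{k,\theta}$ be the restrictions to policies that are polynomials of degree at most $\theta$ between consecutive breakpoints. Both are semidefinite programs [3, Section 5].

**Theorem 2.2** (Fixed Instance)**.** *There is $\gamma=\gamma(n,m,d)$ with the following property. Fix an instance satisfying (C1')–(C3'). For all sufficiently small $\epsilon>0$ there are $k,\theta\le\log^\gamma(1/\epsilon)$ and dyadic breakpoints such that*

$$\inf\mathrm{CLP}_{k,\theta}-\sup\mathrm{CLP}^*_{k,\theta}\le\epsilon .$$

*If the instance has rational data, then the breakpoints and two feasible policies with gap at most $\epsilon$ can be computed in $O(\log^\gamma(1/\epsilon))$ bit operations.*

The next result is uniform in the data and needs no Slater condition. Let $\Omega$ be the largest modulus of a root of a nonzero minor, of any size, of the pencil $sG+H$. Put $\Omega=0$ if there is no such root. For separated problems all minors are monomials, so that $\Omega=0$.

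**Definition 2.3.** *An integer $L\ge2$ is admissible if*

*(i) the entries of $G,H$ and the coefficients of $b,c$ have modulus at most $2^L$;*

*(ii) $\Omega\le L$;*

*(iii) CLP and CLP$^*$ have optimal policies with equal objective values whose components are bounded by $2^L$.*

Under (C1'), (C2) and (C3), every sufficiently large $L$ is admissible by Theorem 2.1.

**Theorem 2.4** (Fixed Dimension)**.** *Fix $n$, $m$ and $d$. There is an algorithm that receives rational data satisfying (C1') and an admissible $L$, and that runs in time polynomial in $L$ and the encoding length of the data. It returns an interval of length at most $2^{-L}$ containing the optimal value. It also returns nonnegative piecewise polynomial primal and dual policies whose objective errors and $\mathcal L^1$ constraint violations are at most $2^{-L}$.*

In particular, the optimal value of each rational instance satisfying (C1'), (C2) and (C3) is a polynomial-time computable real number.

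### 2.2 A Penalized Problem

Until the end of Section 6 we assume (C1') and fix an admissible $L$. Since increasing $L$ preserves admissibility, we may assume that $L$ exceeds any given constant depending on $n,m,d$. Put $M=2^{L+1}$ and consider

$$\begin{aligned}&\text{minimize}\quad\operatorname{val}(X)=\int_0^1(c^\top x+Me^\top a)\,\mathrm dt&&\text{subject to}\quad X=(x,\,a,\,u,\,Me-x)\ge0,\\&\text{maximize}\quad\operatorname{val}(S)=\int_0^1(b^\top y-Me^\top v)\,\mathrm dt&&\text{subject to}\quad S=(w,\,Me-y,\,y,\,v)\ge0,\end{aligned}$$

where

$$u=Gx+\int_0^tHx+a-b,\qquad w=c+v-G^\top y-\int_t^1H^\top y .$$

We call $X$ and $S$ primal and dual *trajectories* if they arise in this way from bounded measurable decisions $\hat x=(x,a)$ and $\hat y=(y,v)$, of any sign. They have $N=2(n+m)$ components and are *feasible* if nonnegative.

These two problems are CLP and CLP$^*$ for the data

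$$\hat G=\begin{pmatrix}G&I\\-I&0\end{pmatrix},\quad\hat H=\begin{pmatrix}H&0\\0&0\end{pmatrix},\quad\hat b=\begin{pmatrix}b\\-Me\end{pmatrix},\quad\hat c=\begin{pmatrix}c\\Me\end{pmatrix}.$$

The cones in (C2) and (C3) are now $\mathbb R^m\times\mathbb R^n_-$ and $\mathbb R^n\times\mathbb R^m_+$. Both conditions therefore hold, and they persist for every bounded measurable cost rate whose $a$-part is nonnegative. Reversing time and signs exchanges the two problems, so statements about primal trajectories have dual counterparts.

By Definition 2.3(iii), both penalized problems have the same optimal value $\mathrm{opt}$ as CLP. Define the *excess* by $E(X)=\operatorname{val}(X)-\mathrm{opt}$ and $E(S)=\mathrm{opt}-\operatorname{val}(S)$. By Fubini's theorem, the *gap* of any two trajectories is

$$E(X)+E(S)=\int_0^1X^\top S\,\mathrm dt.\tag{2.1}$$

If $X$ is feasible, subtract the componentwise minimum $\min(a,u)$ from both $a$ and $u$. This gives a feasible trajectory $X^\flat$, bounded by $2^{O(L)}$, with

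$$E(X)=E(X^\flat)+M\int_0^1e^\top\min(a,u)\,\mathrm dt.\tag{2.2}$$

We define $S^\flat$ in the same way from $\min(v,w)$. Taking $x=Me/2$, $y=Me/2$ and large constants for $a,v$ gives trajectories $X^\circ,S^\circ\ge e$. Fix an integer $U=2^{O(L)}$ with $U\ge M$ that bounds the components of $X^\circ$, $S^\circ$ and of all $X^\flat$, $S^\flat$. Put $\lambda_0=2NU^2$. The gap of $(X^\circ,S^\circ)$ is at most $\lambda_0/2$.

## 3 Bases and Mollifiers

Let $R(s)=(s\hat G+\hat H,\,-sI)$. With $p(t)=\int_t^1\hat y$, all trajectories satisfy

$$R(D)X=D\hat b,\qquad S=(\hat c,0)-R(-D)^\top p\qquad\text{on }(0,1).$$

A *basis* is a set $B$ of $n+m$ columns with $\det R_B\not\equiv0$. Its complement is denoted by $B'$. Expanding along rows and columns with a single nonzero entry shows that $\det R_B$ is $\pm s^j$ times a (possibly empty) minor of $sG+H$. Its roots thus have modulus at most $L$.

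Divide $\det R_B$ and $\operatorname{adj}(R_B)R_{B'}$ by the leading coefficient of $\det R_B$. Call the results $\Delta_B$ and $A=(A_{ij})_{i\in B,j\in B'}$, and put $n_B=\deg\Delta_B$. Let $Z_B$ be the matrix with rows $-A$ on $B$ and $\Delta_BI$ on $B'$. Then $RZ_B=0$. It follows that the distributions

$$\Delta_B(D)X_i+\sum_{j\in B'}A_{ij}(D)X_j\quad(i\in B),\qquad\Delta_B(-D)S_j-\sum_{i\in B}A_{ij}(-D)S_i\quad(j\in B')\tag{3.1}$$

are polynomials of degree at most $d$ on $(0,1)$. For a polynomial $q(s)=\sum_lq_ls^l$ write $\|q\|_r=\sum_l|q_l|r^{-l}$.

**Lemma 3.1.** *For $0<r\le1/L$ and every positive vector $\omega\in\mathbb R^N$ there is a basis $B$, called adapted to $(r,\omega)$, such that*

$$\|\Delta_B\|_r\lesssim r^{-n_B},\qquad\|A_{ij}\|_r\,\omega_j\lesssim r^{-n_B}\omega_i\quad(i\in B,\ j\in B').$$

*Proof.* The bound on the roots gives $\|\Delta_B\|_r\le(2/r)^{n_B}$ for every basis. Choose $B$ to maximize $\|\det R_B\|_r\prod_{i\in B}\omega_i$. By Cramer's rule, the $(i,j)$ entry of $\operatorname{adj}(R_B)R_{B'}$ is, up to sign, the minor obtained by exchanging $i$ for $j$. Hence $\|A_{ij}\|_r\omega_j\le\|\Delta_B\|_r\omega_i$. □

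An *$r$-bump* is a smooth function $g$ supported in $[-Cr,Cr]$ with $\|D^jg\|_\infty\le C^{j+1}(j!)^2r^{-j-1}$ for all $j\ge0$. Write $\mathcal Tg(s)=\int g(t)\exp(-st)\,\mathrm dt$, and put

$$\Pi(s)=s^{2d+2}\prod_B\Delta_B(s).$$

An *$r$-wavelet* is an $r$-bump $\psi$ for which $\mathcal T\psi/\Pi$ is entire. A compactly supported kernel $\kappa$ is *exact* if $(\mathcal T\kappa-1)/\Pi$ is entire. Convolution with an exact kernel preserves polynomials of degree at most $2d+1$. The difference of two exact $r$-bumps is an $r$-wavelet.

Let $\phi$ be the convolution of $1_{[-1/2,1/2]}$ with the probability density proportional to $\exp(-1/(1-4t^2))$ on $(-1/2,1/2)$. It is a $1$-bump, positive on $(-1,1)$ and zero elsewhere, and its integer translates sum to one. Put $\phi_r(t)=\phi(t/r)/r$.

**Lemma 3.2.** *Let $0<\rho\le r\le1/L$, where $r/\rho$ is a power of two.*

*(i) There is an exact $r$-bump $\Phi_r=q_r(rD)\phi_r$, where $q_r$ is a polynomial.*

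*(ii) The kernel $\kappa_{\rho,r}=\phi_\rho+\Phi_r-\phi_\rho*\Phi_r$ is exact, and $\kappa_{\rho,r}-\phi_\rho$ is $\rho/r$ times an $r$-bump.*

*(iii) $\kappa_{\rho,r}=\Phi_\rho+\sum_{r'=\rho,2\rho,4\rho,\dots,r}(\rho/r')\psi_{r'}$ for some $r'$-wavelets $\psi_{r'}$.*

*(iv) For each $r$-wavelet $\psi$ and each basis $B$ there is an $r$-bump $f$ with*

$$\psi=r^{d+1+n_B}D^{d+1}\Delta_B(D)f .$$

*Convolution with $f$ annihilates polynomials of degree at most $d$.*

*The same statements hold if $\phi$ is replaced by a one-sided translate $\phi(\cdot\pm1)$.*

*Proof.* (i) The real part of $\mathcal T\phi$ is positive for $|s|\le3/2$, and translating $\phi$ only multiplies $\mathcal T\phi$ by $\exp(\pm s)$. Let $q_r$ be the Hermite interpolant of $1/\mathcal T\phi$ at the points $r\nu$, where $\nu$ runs through the roots of $\Pi$ with multiplicity. These points lie in the closed unit disk, so Hermite's integral formula bounds the coefficients of $q_r$ by $O(1)$.

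(ii) We have $1-\mathcal T\kappa_{\rho,r}=(1-\mathcal T\phi_\rho)(1-\mathcal T\Phi_r)$. The second claim follows from the mean value theorem applied to the derivatives of $\Phi_r$.

(iii) Telescope through $\kappa_{\rho,\rho}-\Phi_\rho$ and the differences $\kappa_{\rho,r'}-\kappa_{\rho,r'/2}$, and use (ii).

(iv) Suppose that $g$ is an $r$-bump with $\mathcal Tg(\nu)=0$ and $|\nu|r\le1$. Then

$$g_1(t)=r^{-1}\int_{-\infty}^t\exp(\nu(t-t'))\,g(t')\,\mathrm dt'$$

is a possibly complex $r$-bump with $g=r(D-\nu)g_1$. Apply this to each root of $s^{d+1}\Delta_B$ in turn. The result $f$ is real, and $\mathcal Tf$ is still divisible by $s^{d+1}$. □

## 4 Counting the Switches

For a near-optimal pair, the product $X_iS_i$ has small integral. The product of the integrals $X_i[I]$ and $S_i[I]$ can still be large, which indicates that constraint $i$ switches within $I$. We show that this is rare. The idea is that if the pair nearly repeats its boundary data at two times, then it is nearly periodic between them, and periodicity forces the correlation of $X$ and $S$ to be constant.

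**Theorem 4.1** (Few Switches)**.** *There are $K_0=O(1)$ and $k_1=L^{O(1)}$ with the following property. Let $2^{-5L}\le\lambda\le2\lambda_0$, and let $X,S$ be feasible trajectories, bounded by $U$, with gap at most $\lambda$. Then every family of non-overlapping intervals $I\subseteq[0,1]$ with*

$$X[I]^\top S[I]>K_0\lambda|I|\tag{4.1}$$

*has at most $k_1$ members.*

*Proof.* Put $\mu=\lambda/(4\lambda_0)$, so that $2^{-O(L)}\le\mu\le1/2$. If $K_0\ge1$, every interval satisfying (4.1) has length at least $\mu$. Mix the pair with $(X^\circ,S^\circ)$, giving the latter weight $\mu$. The left side of (4.1) loses at most a factor $4$, the gap is at most $2\lambda$, and now $\mu e\le X,S\le Ue$.

*Step 1: Types.* Applying $D^{d+1}$ to (3.1), for all bases, gives $O(1)$ relations of the form $\sum_iq_i(D)Y_i=0$, with $Y=X$ or $Y=S$. For $t\in(0,1)$, truncating $Y$ leaves a distribution supported at $t$:

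$$\sum_iq_i(D)\big(Y_i1_{(t,1)}\big)=\sum_l\ell_l(t)\,D^l\delta_t\qquad\text{on }(0,1).$$

Here $\delta_t$ is the Dirac mass, and $l$ ranges over $O(1)$ values. We call the functions $\ell_l$ *jets*. Test this identity against $(\cdot-t)^l$ times a smooth cutoff at scale $r$ that equals one near $t$ and vanishes beyond $t+r<1$. This gives

$$|\ell_l(t)|\lesssim r^l\sum_i\|q_i\|_r\,Y_i[t,t+r].\tag{4.2}$$

Let $\eta\in(0,1)$ and $V=2^{O(L)}$ be parameters to be chosen below. Partition $[-V,V]$ into $O(L/\eta)$ intervals such that two numbers $\ell,\ell'$ in the same interval satisfy

$$|\ell-\ell'|\le\eta\max\{|\ell|,1/V\}.\tag{4.3}$$

The complement of $[-V,V]$ forms one more class. The *type* of $t$ consists of $\lfloor Lt\rfloor$ and the classes of all jets at $t$. There are $(L/\eta)^{O(1)}$ types.

Suppose that $t<t'$ have the same type and that $T=t'-t\ge\mu$. Note that $T\le1/L$. We will prove that

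$$X[I]^\top S[I]\lesssim\lambda|I|\qquad\text{for every interval }I\subseteq[t,t'].\tag{4.4}$$

*Step 2: The correlation.* Extend the restrictions of $X,S$ to $(t,t')$ to $T$-periodic functions $\tilde X,\tilde S$. Write $\langle\cdot,\cdot\rangle$ for the pairing over one period, and put

$$\Gamma(h)=\langle\tilde X(\cdot+h),\tilde S\rangle\ge0,\qquad\Lambda=\sup_{r>0}\frac1{2r}\int_{-r}^r\Gamma(h)\,\mathrm dh<\infty .$$

For every interval $I\subseteq\mathbb R$ of length $O(T)$, a change of variables gives

$$\tilde X[I]^\top\tilde S[I]\lesssim\int_{-|I|}^{|I|}\Gamma(h)\,\mathrm dh\le2|I|\Lambda.\tag{4.5}$$

It therefore suffices to prove $\Lambda\lesssim\lambda$.

Let $\hat z$ be the primitive of $\hat x$ that vanishes at $0$. The terms containing $\hat G$ cancel in

$$X(s+h)^\top S(s)=\big(\hat c(s)-\hat H^\top p(s)\big)^\top\hat x(s+h)+\big(\hat H\hat z(s+h)-\hat b(s+h)\big)^\top\hat y(s).$$

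Each term on the right is a bounded function times a Lipschitz function, with all bounds $2^{O(L)}$. Integrate and move the shift onto the Lipschitz factor. Since the shift wraps around only on a set of measure $|h|$, we get $\Gamma(h)\le2\lambda+2^{O(L)}|h|$ for $|h|\le T$. Hence $\Gamma\le3\lambda$ on $[-r_0,r_0]$ for some $r_0=2^{-j}T\ge2^{-O(L)}$, where $j\ge0$ is an integer.

*Step 3: One scale.* We claim that for $r_0\le r\le T$ and every $r$-wavelet $\psi$,

$$|(\psi*\Gamma)(0)|=|\langle\psi*\tilde X,\tilde S\rangle|\lesssim\eta\Lambda.\tag{4.6}$$

Put $\omega=\tilde X[t-Cr,t+Cr]$ and $\sigma=\tilde S[t-Cr,t+Cr]$, with $C\ge1$ large enough to cover the supports of the bumps. Choose $B$ adapted to $(r,\omega)$, put $g=d+1+n_B$, and take $f$ from Lemma 3.2(iv).

Let $P_i$ and $Q_j$ be $D^{d+1}$ applied to the two expressions in (3.1), evaluated on $\tilde X$ and $\tilde S$. After integration by parts on the circle, the terms containing $A_{ij}$ cancel, and

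$$r^{-g}\langle\psi*\tilde X,\tilde S\rangle=\sum_{i\in B}\langle f*P_i,\tilde S_i\rangle+(-1)^{d+1}\sum_{j\in B'}\langle Q_j,f*\tilde X_j\rangle.\tag{4.7}$$

Since $1_{(t,t')}=1_{(t,1)}-1_{(t',1)}$ a.e., each $P_i$ and each $Q_j$ is the periodization of $\sum_l(\ell_l(t)-\ell_l(t'))D^l\delta_t$, formed with its own jets. By (4.2) and Lemma 3.1,

$$|\ell_l(t)|\lesssim r^{l-g}\omega_i\quad\text{for }P_i,\qquad|\ell_l(t)|\lesssim r^{l-g}\,\frac{\omega^\top\sigma}{\omega_j}\quad\text{for }Q_j.\tag{4.8}$$

The right hand sides lie between $2^{-O(L)}$ and $2^{O(L)}$, uniformly in $t$, $t'$, $r$ and $\eta$. Fix $V$ so that they exceed $1/V$ and so that (4.8) forces $|\ell_l(t)|\le V$. By (4.3), the differences $\ell_l(t)-\ell_l(t')$ then satisfy (4.8) with an additional factor $\eta$.

As $|D^lf|\lesssim r^{-l-1}$, each term on the right of (4.7) is $O(\eta r^{-g-1}\omega^\top\sigma)$. Moreover, $\omega^\top\sigma\lesssim r\Lambda$ by (4.5). This proves (4.6).

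*Step 4: All scales.* The integer translates of $\phi$ sum to one, so $\phi_T*\Gamma$ equals the mean of $\Gamma$. Thus $\Phi_T*\Gamma$ is constant, and

$$\phi_\rho*\Gamma=\kappa_{\rho,T}*\Gamma\qquad\text{for }\rho=r_0,2r_0,4r_0,\dots,T.$$

By Lemma 3.2(iii) and telescoping of $\Phi_\rho-\Phi_{r_0}$, the kernel $\kappa_{\rho,T}-\Phi_{r_0}$ is a sum of $O(L)$ wavelets with scales in $[r_0,T]$. Step 2 gives $|(\Phi_{r_0}*\Gamma)(0)|\lesssim\lambda$. Hence

$$(\phi_\rho*\Gamma)(0)\lesssim\lambda+\eta L\Lambda .$$

These quantities dominate, up to a constant, the averages of $\Gamma$ over $[-r,r]$ for all $r\ge r_0$. For $r\le T/2$ this holds because $\phi\gtrsim1$ on $[-1/2,1/2]$, and for larger $r$ it holds by periodicity. The averages with $r<r_0$ are at most $3\lambda$. Therefore $\Lambda\le C(\lambda+\eta L\Lambda)$, with $C$ independent of $\eta$. The choice $\eta=1/(2CL)$ proves (4.4).

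Finally, choose $K_0\ge1$ larger than four times the constant in (4.4). Two members of the family then cannot have positive left endpoints of the same type. The number of types is $L^{O(1)}$. □

The algorithm does not know an optimal pair, so we need a statement about all near-optimal pairs at once. From now on $2^{-5L}\le\lambda\le\lambda_0$. For intervals of positive length define

$$\xi_i(I)=\sup\{X_i[I]:X\text{ feasible},\ E(X)\le\lambda\},\qquad\xi_i^*(I)=\sup\{S_i[I]:S\text{ feasible},\ E(S)\le\lambda\}.$$

These numbers are finite by (2.2), and they are positive because we can mix with $X^\circ$ and $S^\circ$. Put $K_1=L+2K_0(k_1+1)^2$. We call $I$ *$\lambda$-critical* if $\xi_i(I)\xi_i^*(I)>K_1\lambda|I|$ for some $i$.

**Corollary 4.2.** *Every $\lambda$-critical interval is longer than $\lambda/U^2$. Every family of non-overlapping $\lambda$-critical intervals has at most $k_1$ members.*

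*Proof.* Let $\xi_i^\flat$ and $\xi_i^{*\flat}$ be the suprema restricted to trajectories bounded by $U$. If $i$ belongs to the block $a$ or $u$, then $\xi_i\le\xi_i^\flat+\lambda/M$ by (2.2), while $\xi_i^*=\xi_i^{*\flat}\le M|I|$. The other blocks are symmetric. In all cases

$$\xi_i\xi_i^*\le\xi_i^\flat\xi_i^{*\flat}+\lambda|I|\le U^2|I|^2+\lambda|I|,$$

which proves the first claim.

Given $k_1+1$ non-overlapping critical intervals, choose for each an index $i$ and a feasible pair, bounded by $U$ and with gap at most $2\lambda$, such that $X_i[I]S_i[I]>(K_1-1)\lambda|I|$. The average of these pairs satisfies $X[I]^\top S[I]>2K_0\lambda|I|$ on all the intervals. This contradicts Theorem 4.1. □

**Lemma 4.3.** *For every $I$ and $i$ there is a feasible $S$ with $E(S)\le\lambda$ and $S_i\ge\lambda/\xi_i(I)$ on $I$. Likewise, there is a feasible $X$ with $E(X)\le\lambda$ and $X_i\ge\lambda/\xi_i^*(I)$ on $I$.*

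*Proof.* Put $\beta=\lambda/\xi_i(I)$. Every feasible $X$ satisfies $\beta X_i[I]\le\max\{\lambda,E(X)\}$. If $E(X)>\lambda$, this follows by mixing $X$ with an optimal trajectory. Thus

$$\operatorname{val}(X)-\beta X_i[I]\ge\mathrm{opt}-\lambda .$$

Up to a constant, the left side is the objective of the penalized problem with another bounded measurable cost rate. The $a$-part of this rate is nonnegative, since otherwise the objective would be unbounded below. Theorem 2.1(i) and the gap identity give a bounded $S'\ge0$ and a number $o\ge\mathrm{opt}-\lambda$ such that

$$\operatorname{val}(X)-\beta X_i[I]-o=\int_0^1X^\top S'\,\mathrm dt$$

for all primal trajectories $X$.

Obtain $S$ by adding $\beta1_I$ to $S_i'$. Then $\operatorname{val}(X)-o=\int X^\top S$ for all $X$. Compare this with (2.1) for the dual trajectory generated by the last two blocks of $S$. Since $\hat x$ is arbitrary, $S$ equals that trajectory and $\operatorname{val}(S)=o$. The second claim is symmetric. □

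## 5 Piecewise Polynomial Decision Rules

Let $\tau=2^{-c_0L}$ for a large integer $c_0=O(1)$. In the error terms of the form $2^{O(L)}\tau$ below, the implied constants do not depend on $c_0$. We choose $c_0$ so that these terms and $6\tau$ are smaller than $2^{-5L}/(64\lambda_0)$.

A *mesh* is a partition of $[0,1]$ into dyadic intervals, called *cells*, with lengths in $[\tau,1/L]$. Adjacent lengths must differ by at most a factor $2$, and the two end cells must have length $\tau$. For each cell $J$, the interval $2J$ is then covered by $J$ and its neighbors. A *mesh trajectory* is a trajectory whose decisions are polynomials of degree at most $\theta$ on each cell. Put $K=LK_1$.

**Definition 5.1.** *The score of an interval $I$ at tolerance $\lambda$ is*

$$\min_i\ \sup\ \frac{|I|\,\alpha\beta}{\lambda}.$$

*The supremum runs over all $\alpha,\beta\ge0$ and all feasible mesh trajectories $X,S$ with gap at most $\lambda$ such that $X_i\ge\alpha$ and $S_i\ge\beta$ on $2I$. A mesh is $\lambda$-centered if all its cells have score greater than $1/K$.*

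A centered mesh provides enough slack to imitate every near-optimal trajectory, however irregular.

**Theorem 5.2** (Approximation)**.** *Consider a $\lambda$-centered mesh with $k$ cells. Let $\delta$ be a power of two with $2^{-L}\le\delta\le1/(kKL^2)$, and suppose that $\theta\ge L^3/\delta$. For every feasible $X$ with $E(X)\le\lambda$ there is a feasible mesh trajectory $Y$ with*

$$E(Y)\le C\,E(X)+\lambda/16$$

*such that, for each $i$, each cell $J$ and a.e. $t\in J$,*

*(a) $Y_i(t)\ge\frac12\operatorname{ess\,inf}\{X_i(t'):t'\in[0,1],\ |t'-t|\le2\delta|J|\}$;*

*(b) $Y_i(t)\gtrsim X_i\big[t-\tfrac14\delta|J|,\,t+\tfrac14\delta|J|\big]\big/(\delta|J|)$, unless $J$ is an end cell.*

*The same holds for dual trajectories.*

*Proof.* Convolution with a fixed kernel commutes with the constraints. We must vary the width of the kernel from cell to cell without losing this property.

*Step 1: Kernels.* Fix a sufficiently small power of two $\delta_0$, depending only on $n,m,d$. For each breakpoint $t_l$, let $h_l$ be the length of the shortest adjacent cell, and put

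$$\phi^l=\phi_{\delta h_l},\qquad\kappa^l=\kappa_{\delta h_l,\delta_0h_l}.$$

At $t_0=0$ and $t_k=1$ use the one-sided translates of $\phi$, so that the convolutions only involve times in $[0,1]$.

Fix a cell $J=[t_{l-1},t_l]$ and put $\omega=X[2J]/|J|+\tau e$. By Lemma 3.2(ii), wherever the convolutions are defined on $J$, we have componentwise

$$|\kappa^j*X-\phi^j*X|\lesssim\delta\omega\qquad(j=l-1,l).\tag{5.1}$$

Lemma 3.2(iii) gives

$$\kappa^l-\kappa^{l-1}=\sum_r\frac{\delta|J|}r\,\psi_r,\tag{5.2}$$

where $\psi_r$ is an $r$-wavelet and $r$ runs through the $O(L)$ powers of two in $[\delta|J|/2,\delta_0|J|]$.

Call a point $\zeta$ in the middle third of $J$ *good* if $X[\zeta-r,\zeta+r]\le Cr\omega$ for all $r\le|J|/3$. For a suitable $C$, the weak-type Hardy–Littlewood maximal inequality shows that the good points have measure at least $|J|/6$.

*Step 2: Joining.* Let $\mathcal X$ be the $(d+1)$-fold primitive of $X$ and $\mathfrak b$ the $d$-fold primitive of $\hat b$, both with zero initial values. Then $R(D)\mathcal X=\mathfrak b$. Since $\deg\mathfrak b\le2d$ and the kernels are exact, $\kappa^j*\mathcal X$ solves the same equation.

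For each $r$ in (5.2), choose a basis $B=B(r)$ adapted to $(r,\omega)$. Take $f$ from Lemma 3.2(iv) for $\psi_r$, and put $F_r=r^{d+1+n_B}f*X_{B'}$. As $f$ annihilates the polynomials (3.1), we have $\psi_r*\mathcal X=Z_B(D)F_r$ near the middle third of $J$.

Let $\chi(t)=\int_{-\infty}^t\phi$. For a good point $\zeta$ and $|t-\zeta|\le2\delta_0|J|$ define

$$\mathcal Y_\zeta=\kappa^{l-1}*\mathcal X+\sum_r\frac{\delta|J|}r\,Z_{B(r)}(D)\Big(\chi\Big(\frac{\cdot-\zeta}r\Big)F_r\Big).$$

This function equals $\kappa^{l-1}*\mathcal X$ for $t\le\zeta-\delta_0|J|$ and $\kappa^l*\mathcal X$ for $t\ge\zeta+\delta_0|J|$. Continue it by these formulas to the ends of $J$. Since $RZ_B=0$, we have $R(D)\mathcal Y_\zeta=\mathfrak b$ exactly.

Goodness implies $|D^jF_r|\lesssim r^{d+1+n_B-j}\omega_{B'}$ on $[\zeta-r,\zeta+r]$ for $j=O(1)$. By Lemma 3.1, applying $D^{d+1}Z_B(D)$ to $F_r$, with or without the cutoff, gives $O(\omega)$ there. Thus

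$$\Big|D^{d+1}\mathcal Y_\zeta-1_{\{t<\zeta\}}\,\kappa^{l-1}*X-1_{\{t\ge\zeta\}}\,\kappa^l*X\Big|\lesssim\omega\sum_r\frac{\delta|J|}r1_{\{|t-\zeta|\le r\}}.$$

Now average over the good points $\zeta$. Each term of the sum then contributes $O(\delta)$.

The averages on the different cells agree near the breakpoints. They form a smooth function $\mathcal Y$ on $[0,1]$ with $R(D)\mathcal Y=\mathfrak b$. Using (5.1), we obtain

$$D^{d+1}\mathcal Y\ge W-C\delta L\,\omega\qquad\text{on }J.\tag{5.3}$$

Here $W(t)$ is a convex combination of $(\phi^{l-1}*X)(t)$ and $(\phi^l*X)(t)$. Only the former occurs on the first third of $J$, and only the latter on the last third.

*Step 3: Boundary terms.* Differentiate $R(D)\mathcal Y=\mathfrak b$ a further $d$ times. This shows that $D^{d+1}\mathcal Y$ is a trajectory except for the additive constant $H(\kappa^0*z)(0)$ in its $u$-block, where $z=\int_0^tx$. Since $0\le x\le Me$, this constant is at most $2^{O(L)}\tau$ in norm.

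To compare the costs of $D^{d+1}\mathcal Y$ and $X$, integrate by parts $d+1$ times. Only boundary terms remain. They are products of $D^j\hat c$ with the $\hat x$-part of $\kappa*D^{d-j}\mathcal X-D^{d-j}\mathcal X$, evaluated at $0$ with $\kappa=\kappa^0$ and at $1$ with $\kappa=\kappa^k$. These kernels have integral one and $\mathcal L^1$-norm $O(1)$.

The primitives of $x$ are $M$-Lipschitz, so the $x$-block contributes at most $2^{O(L)}\tau$. The cost rate of $a$ is constant. The $a$-block therefore contributes at most $CM$ times the integral of $e^\top a$ over the end cells, which is at most $C\,E(X)+2^{O(L)}\tau$ by (2.2).

*Step 4: Polynomials.* The bounds defining a bump and Leibniz's rule give

$$\|D^jD^{d+1}\mathcal Y\|_{\infty,J}\le2^{O(L)}\big(Cj^2/(\delta|J|)\big)^j\qquad(j\ge1).$$

Jackson's theorem [6, Chapter 4] states that for $\theta\ge2j$, a function $g\in C^j(J)$ is within $(C|J|/\theta)^j\|D^jg\|_\infty$ of a polynomial of degree $\theta$. Take $j$ to be a large constant times $L$. As $\theta\ge L^3/\delta$ and $L$ is large, the decisions in $D^{d+1}\mathcal Y$ can be approximated within $\tau$ on every cell. Recomputing the slacks gives a mesh trajectory $Y'$ with

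$$Y'\ge W-C\delta L\,\frac{X[2J]}{|J|}-2^{O(L)}\tau e\quad\text{on }J,\qquad E(Y')\le C\,E(X)+2^{O(L)}\tau.\tag{5.4}$$

*Step 5: Feasibility.* For each $J$ and $i$ choose a pair as in Definition 5.1 with $|J|\alpha\beta\ge\lambda/K$. Applying (2.1) to $X$ and the dual member of this pair gives $\beta X_i[2J]\le2\lambda$. Hence $X_i[2J]/|J|\le2K\alpha$.

Let $X^{\mathrm c}$ be the average of the $kN$ primal members. Then $E(X^{\mathrm c})\le\lambda$ and $X[2J]/|J|\le2KkN\,X^{\mathrm c}$ on every cell $J$. The second term on the right of the lower bound in (5.4) is therefore $O(1/L)\,X^{\mathrm c}$, which is at most $X^{\mathrm c}/32$. With $\mu=\lambda/(64\lambda_0)$, put

$$Y=\big(1-\tfrac1{32}-\mu\big)Y'+\tfrac1{32}X^{\mathrm c}+\mu X^\circ .$$

By the choice of $\tau$, we have $Y\ge W/2\ge0$ and $E(Y)\le C\,E(X)+\lambda/16$. Properties (a) and (b) follow from the definition of $W$, because $h_{l-1},h_l\in[|J|/2,|J|]$ and $\phi\gtrsim1$ on $[-1/2,1/2]$. □

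## 6 Convergence

### 6.1 Adaptive Refinement

Put $\bar k=L^4k_1$. Let $\delta_1$ be the largest power of two not exceeding $1/(64\bar kKL^2)$, and fix $\theta=8L^3/\delta_1$. Then $\bar k$, $1/\delta_1$ and $\theta$ are $L^{O(1)}$. Theorem 5.2 applies with $\delta=\delta_1/8$ and with $\delta=64\delta_1$ on every centered mesh with at most $\bar k$ cells.

A *candidate* is a dyadic interval $I$ that lies in a cell $J$ and satisfies $|I|\ge\delta_1|J|$.

**Lemma 6.1.** *Consider a $\lambda$-centered mesh with at most $\bar k$ cells, and a candidate $I\subseteq J$.*

*(i) Some pair of feasible mesh trajectories has gap at most $\lambda/8$.*

*(ii) If $3I$ is not $\lambda$-critical, then $I$ has score at least $2/K$ at tolerance $\lambda/2$.*

*(iii) If $|I|\le2\delta_1|J|$, then $3I$ is not $\lambda$-critical.*

*Proof.* (i) Apply Theorem 5.2 to an optimal pair.

(ii) Fix $i$. Apply Lemma 4.3 on $3I$, and then Theorem 5.2(a) with $\delta=\delta_1/8$. For $t\in2I$, the window in (a) has radius at most $|I|/2$ and so lies in $3I$. We obtain feasible mesh trajectories with gap $O(\lambda)$ and

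$$X_i\ge\frac\lambda{2\xi_i^*(3I)},\qquad S_i\ge\frac\lambda{2\xi_i(3I)}\qquad\text{on }2I.$$

Mix them with the pair from (i), giving them a small constant weight, so that the gap is at most $\lambda/2$. Since $3I$ is not critical, the score is at least $1/(CK_1)\ge2/K$.

(iii) If $3I$ meets an end cell, then $|3I|\le6\tau$, and Corollary 4.2 applies. Otherwise, let $X,S$ be feasible with excesses at most $\lambda$, and apply Theorem 5.2(b) to $X$ with $\delta=64\delta_1$. For $t\in3I$ the window in (b) contains $3I$, so $Y_i\gtrsim X_i[3I]/|I|$ on $3I$. By (2.1),

$$X_i[3I]\,S_i[3I]\lesssim|I|\int_0^1Y^\top S\,\mathrm dt\lesssim\lambda|I|.$$

As $K_1\ge L$ is large, $3I$ is not critical. □

A finite set of *marked* dyadic intervals generates a partition as follows. Starting from $[0,1]$, bisect an interval $J$ whenever $3J$ contains a marked interval of length at most $|J|$. Every marked interval is bisected, and additional marks refine the partition. Each mark causes at most three bisections at each length.

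Adjacent pieces differ in length by at most a factor $2$. To see this, suppose that a piece $J$ had a neighbor of length at most $|J|/4$. The parent $P$ of this neighbor would satisfy $3P\subseteq3J$, and the mark that caused its bisection would also bisect $J$.

**Algorithm 6.2.** *Mark $[0,2\tau]$, $[1-2\tau,1]$ and all dyadic intervals of length $2^{-\lceil\log_2L\rceil}$. Generate the mesh and set $\lambda=\lambda_0$. While $\lambda>2^{-4L}$, repeat:*

1. *Test every candidate at tolerance $\lambda/2$ on the current mesh. Mark it if its score is at most $1/K$, and leave it unmarked if its score is at least $2/K$. Either decision is allowed in between.*
2. *Generate the new mesh from all marks, and halve $\lambda$.*

**Proposition 6.3.** *Initially and after each round, the partition is a $\lambda$-centered mesh with at most $\bar k$ cells. For rational data, the algorithm can be implemented in time polynomial in $L$ and the encoding length. It then yields rational feasible mesh trajectories with gap at most $2^{-4L}$.*

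*Proof.* The initial partition is a mesh with $O(L^2)$ cells. For a cell $J$, take $(X^\circ,S^\circ)$ and add $\lambda_0/(20NM|J|)$ to all components of $a$ and $v$ on $J$ and its neighbors. The gap remains at most $\lambda_0$. For each $i$, one of $X_i,S_i$ equals $M/2$, and the other is at least $\lambda_0/(20NM|J|)$ on $2J$. The score is thus at least $1/(40N)>1/K$.

*Size.* Assume that the assertion has held at the start of every round so far. If $I$ is marked in such a round, then $3I$ is critical by Lemma 6.1(ii). Corollary 4.2 gives $|I|\ge2\tau$, so the new partition is a mesh.

For each of the $O(L)$ possible lengths of $I$, the intervals $3I$ split into three non-overlapping families. A round therefore creates $O(Lk_1)$ marks, regardless of the current number of cells. There are $O(L)$ rounds, and each mark causes $O(L)$ bisections. Hence the number of cells is $O(L^3k_1)\le\bar k$.

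*Centering.* We claim that every new cell is a candidate of the old mesh. Otherwise some dyadic interval $P$ with $|P|=\delta_1|J|$ inside an old cell $J$ was bisected, because of a mark $I\subseteq3P$ with $|I|\le|P|$. This mark is new, since $J$ had not been bisected before. It lies in $J$ or a neighbor of $J$; call this cell $J'$. Then $|I|\le2\delta_1|J'|$, and Lemma 6.1(ii) and (iii) show that $I$ was not marked. This is a contradiction.

Cells are never marked, so each new cell has score greater than $1/K$ at tolerance $\lambda/2$. Refining the mesh can only increase scores. The new mesh is therefore $\lambda/2$-centered.

*Running time.* There are $L^{O(1)}$ tests. For a candidate $I$ and an index $i$, consider the constraints of Definition 5.1 at tolerance $\lambda/2$, together with the requirement that the objective be at least $3/(2K)$. The unknowns are $\alpha$, $\beta$ and the polynomial coefficients, with each cell rescaled to $[0,1]$.

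The gap equals $\operatorname{val}(X)-\operatorname{val}(S)$ and is linear in these unknowns. The constraints thus define a convex set of dimension $L^{O(1)}$. It lies in a ball of radius $2^{L^{O(1)}}$, because the decisions are nonnegative polynomials with integrals at most $2^{O(L)}$ on cells of length at least $\tau$. Separation takes polynomial time by univariate real root isolation [4].

If the score is at least $2/K$, the set contains a ball of radius $2^{-L^{O(1)}}$. Indeed, take a nearly maximizing pair, mix in the pair of Lemma 6.1(i) with weight $1/100$ and $(X^\circ,S^\circ)$ with weight $\lambda/(1000\lambda_0)$, and decrease $\alpha$ and $\beta$ by five percent. All constraints then have slack at least $2^{-L^{O(1)}}$.

The ellipsoid method [9] therefore either finds a rational point of the set or certifies that the score is below $2/K$, in polynomial time. We leave $I$ unmarked exactly if a point is found for every $i$. Any unmarked candidate of the last round supplies the required pair. □

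### 6.2 Proofs of the Main Results

*Proof of Theorem 2.4.* Take $X,S$ from Proposition 6.3. Their values enclose $\mathrm{opt}$ and differ by at most $2^{-4L}$. Apply (2.1) to $X$ and an optimal dual trajectory with $y\le Me/2$. This gives $M\int e^\top a\le2E(X)$. The policy $x$ violates the constraints of CLP by at most $a$, and its cost is $\operatorname{val}(X)-M\int e^\top a$. Both errors are thus at most $2^{-L}$. The dual statement is symmetric. □

*Proof of Theorem 2.2.* In this proof $C$ may depend on the instance. Every large $L$ is admissible. The final mesh of Algorithm 6.2 carries feasible mesh trajectories $X,S$ with gap at most $2^{-4L}$, whether or not the data are rational. It remains to make $x$ exactly feasible. Put $z=\int_0^tx$.

A nonnegative polynomial of degree $\theta$ on an interval is bounded by $(\theta+1)^2$ times its mean, as its Legendre expansion shows. On cells longer than $2^{-2L}$, the violation $a$ is therefore at most $(\theta+1)^22^{-2L}$.

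On each remaining cell $J$, with left endpoint $t_J$, condition (C2) and $z\ge0$ give $b(t_J)-Hz(t_J)\in\operatorname{pos}(G,-I)$. A basic solution provides $x_J\ge0$ with

$$Gx_J\ge b(t_J)-Hz(t_J),\qquad|x_J|\le C2^L .$$

Replace $x$ by the constant $x_J$ on $J$. Together, these replacements change $z$ and the cost by at most $C\bar k2^{-L}$.

The new policy is nonnegative, and both its excess cost and its pointwise violation are at most $\epsilon'=C(\bar k+\theta^2)2^{-L}$. Mix it with a fixed strictly feasible polynomial from Theorem 2.1(ii), giving the latter weight $C\epsilon'$. For large $L$ the result is feasible in $\mathrm{CLP}_{k,\theta}$ and costs at most $\mathrm{opt}+C\epsilon'$. Repair the dual policy in the same way.

With $L=\lceil2\log_2(1/\epsilon)\rceil$, the gap is at most $\epsilon$ for small $\epsilon$, and $k,\theta\le L^{O(1)}$. For rational data the two fixed polynomials can be chosen rational, and each $x_J$ solves a linear program of fixed dimension. The repair thus takes time $L^{O(1)}$. □

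## 7 Limiting Examples

### 7.1 Fast Oscillations

The size of the policies in Theorem 2.4 cannot be bounded by a polynomial in $\log\Omega$. For a large integer $\Omega$, take zero cost and the constraints

$$x_1(t)=1+\Omega\int_0^t(x_2(r)-1)\,\mathrm dr,\qquad x_2(t)=2-\Omega\int_0^t(x_1(r)-1)\,\mathrm dr .$$

The only feasible policy is $(1+\sin\Omega t,\,1+\cos\Omega t)$, and $y=0$ is dual optimal. Conditions (i) and (iii) of Definition 2.3 hold for $L=\lceil2\log_2\Omega\rceil$.

If a policy has $\mathcal L^1$ violation at most $2^{-L}$, variation of constants gives $\|x_1-1-\sin\Omega t\|_1=O(1/\Omega)$. Each arch of the sine has area $2/\Omega$, so $x_1-1$ must take the correct sign somewhere on all but $O(1)$ arches. A policy with $k$ pieces of degree $\theta$ therefore satisfies $k(\theta+1)\gtrsim\Omega$.

### 7.2 Time-Dependent Matrices

Polynomial decision rules still converge under strict feasibility when the matrices are polynomials in time [1, 3]. The polylogarithmic bound does not survive this extension.

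Put $s=1-t$. Let $x$ be a complex-valued policy whose real and imaginary parts lie in $[-4,4]$, and let $z=1+\int_0^tx$. Consider

$$\text{minimize}\quad\int_0^1\big(|\operatorname{Re}f|+|\operatorname{Im}f|\big)\,\mathrm dt,\qquad\text{where }f=s^2x-(\mathrm i-2s)z .$$

After shifting $x$ and adding bounded epigraph variables, this is a strictly feasible continuous linear program with polynomial matrices and a bounded feasible set. Its optimal value is $0$, attained for $z_*=s^2\exp(\mathrm i(1/s-1))$.

For any policy we have $D(z/z_*)=f/(s^2z_*)$. Fubini's theorem then gives

$$\int_0^1s\,|z-z_*|\,\mathrm dt\le\frac14\int_0^1|f|\,\mathrm dt .$$

The function $\operatorname{Re}z_*$ alternates in sign on the intervals $|1/s-1-j\pi|<\pi/2$, $j\ge1$. On the $j$th interval, $s|\operatorname{Re}z_*|$ has integral of order $j^{-5}$.

If $x$ has $k$ pieces of degree $\theta$, then $\operatorname{Re}z$ changes sign at most $k(\theta+2)$ times. On one of the first $k(\theta+2)+2$ intervals it thus never has the sign of $\operatorname{Re}z_*$. The cost is therefore at least a constant times $(k(\theta+2))^{-5}$, wherever the breakpoints are placed.
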